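# The Price of Nonpreemption for Multiserver Jobs: Sharp Worst-Case Exponents for Response Time and Finite Skip

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiserver jobs (MSJ) hold several servers at once and are usually run without preemption. Nonpreemptive policies can reach the optimal stability region, but it has not been known how much delay, or how much reordering of the queue, this requires.

We determine both, in the worst case over workloads and up to subpolynomial factors. We assume Poisson arrivals and a scheduler that knows the workload but not the realized durations. Mean remaining durations are bounded above, and mean durations are bounded below. Let $\rho$ be the load relative to the optimal stability threshold.

If server needs are arbitrary fractions of the system and at most $r\ge3$ jobs fit at once, the optimal mean response time is at most $(1-\rho)^{-(2-1/(r-1))+o(1)}$, and one fixed workload attains this exponent. The same exponent governs how many of the oldest jobs a scheduler must see to reach a fraction $\rho$ of the optimal throughput. With $k$ servers and unrestricted needs, the worst-case heavy-traffic coefficient of $1/(1-\rho)$ is $k^{1+o(1)}$. On the workloads that force these bounds, preemption brings mean response time down to $1/(1-\rho)$ times a polylogarithmic factor.

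The lower bounds use Separated, Isolated Perfect Sets (SIPS), which we build from Behrend's progression-free sets. The upper bounds use a Low-crossing Arrangement for Nonpreemptive Execution (LANE).

## 1 Introduction

In a computing cluster, each job asks for some number of servers and keeps them until it finishes. To use the cluster well, a scheduler must run combinations of jobs that fit together. It must also keep changing the combination, so that every kind of job is served.

**Nonpreemptive service:** When jobs cannot be interrupted, changing the combination costs capacity. Servers come free one job at a time, and they stand idle until there are enough for the next job. A scheduler can make this cost small by switching rarely, but then jobs wait longer.

**Finite skip:** Grosof, Hong, Harchol-Balter and Scheller-Wolf [9] analyze First-Come First-Served (FCFS) service and, more generally, *finite skip* models, in which only the $n$ oldest jobs are eligible for service. Their RESET and MARC techniques show that mean response time is asymptotic to a constant divided by $1-\lambda/\lambda^*$. Here $\lambda^*$ is the policy's own stability threshold, which may be well below the optimal threshold $\lambda^{\rm opt}$.

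That theory evaluates a given policy on a given workload. It leads to two questions about the best policy. How large must $n$ be to bring $\lambda^*$ close to $\lambda^{\rm opt}$? And how small can mean response time be at load $\rho=\lambda/\lambda^{\rm opt}$?

**Why these questions are hard:** Real workloads contain a vast number of distinct server needs [17], so constants that depend on the number of job classes say little. Having many needs could also help the scheduler, which may replace a finished job by a slightly different one at almost no cost. A lower bound must cover every such strategy, and a matching policy must exploit them.

**Sharp exponents:** We answer both questions in the worst case over workloads, assuming Poisson arrivals, unobserved durations, and the duration condition (1) below. Write $\epsilon=1-\rho$. Suppose there are $k$ servers and at most $r\ge3$ jobs fit at once. For fixed $r$, the optimal mean response time and the necessary window size $n$ are both

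$$\frac1\epsilon\,\min\left(k,\frac1\epsilon\right)^{1-\frac1{r-1}+o(1)},$$

where $o(1)$ vanishes as $\min(k,1/\epsilon)\to\infty$.

With real-valued needs, a single workload attains this bound as $\epsilon\to0$. For instance, there is a need distribution on $(1/4,1/2)$, with exponential durations, for which the optimal nonpreemptive mean response time is $\epsilon^{-3/2+o(1)}$. The familiar $1/(1-\rho)$ law therefore fails for every nonpreemptive policy on this workload.

**Proof structure:** Let $g=\min(k,1/\epsilon)$. Our SIPS technique builds a workload with about $g$ combinations that fill the system exactly. They are spread over an $(r-1)$-dimensional simplex, at distances about $g^{-1/(r-1)}$. We show that moving a given distance wastes a proportional amount of capacity. Only a fraction $\epsilon$ of the capacity may be wasted, so visiting all the combinations takes time about $g^{1-1/(r-1)}/\epsilon$. Our LANE technique shows that every workload has a tour of about this cost.

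**Scope:** The lower bounds allow any amount of memory, randomization and computation. They concern specially constructed workloads, and a given workload may be much easier. We make no claim about the computational cost of setting up LANE.

The remaining sections are:

- Section 2: Prior work.
- Section 3: The model, the optimal threshold, and finite skip.
- Section 4: Main results and an example.
- Section 5: Lower bounds, by SIPS.
- Section 6: Upper bounds, by LANE.
- Section 7: The effects of preemption and of known durations.

## 2 Prior work

### 2.1 FCFS and finite skip

Our starting point is [9], which defines the finite skip class in the generality used here and notes that it contains backfilling policies of bounded depth. Grosof and Ayhan [7] study how the FCFS heavy-traffic constant grows with $k$ when each job needs one server or all of them. ServerFilling [8] is a finite skip policy with optimal throughput, but it requires preemption and power-of-two needs.

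### 2.2 Throughput-optimal scheduling

For finitely many classes, the optimal stability region is described in [14]. Randomized Timers attains it without preemption [15]. Xie et al. [16] optimize heavy-traffic mean response time with preemption and known durations, under further assumptions.

The closest work on nonpreemptive response time is that of Chen, Grosof and Berg [5]. Their Markovian Service Rate policies move among a small set of configurations, obtained from Carathéodory's theorem, and their response time bounds depend on the chain that drives the switching. Quickswap [4] is a nonpreemptive policy that is throughput optimal in the one-or-all setting.

Coffman and Stolyar [6] prove that First-Fit and Best-Fit are throughput optimal for symmetric need distributions. Yao, Kowalik and Grosof [17] obtain throughput-optimal nonpreemptive policies for Lipschitz need densities by discretization.

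To our knowledge, none of this work gives a lower bound over all nonpreemptive policies that grows faster than $1/(1-\rho)$, or determines how the optimum depends on $k$.

### 2.3 Related techniques

Sets of tuples whose only exact sums are the intended ones are called multicolored sum-free sets [12], and deriving them from Behrend's construction [1] is standard. Our construction adds the requirement that the tuples be far apart. Travel costs are known to produce $(1-\rho)^{-2}$ delay in dynamic vehicle routing [2]. In our model the distance has to be derived from the packing constraint.

LANE uses grouping of sizes, as in bin packing [10], and spanning paths of low crossing number [3]. Paying a fixed overhead per configuration is familiar from strip packing [11]. Lemma 6.4 is a coarse, weighted version of the upright matching estimate [13].

## 3 Model

### 3.1 Multiserver-job model

Jobs arrive in a Poisson process of rate $\lambda$. Each has a need $V\in(0,1]$, written as a fraction of the system, and a duration $D>0$. The pairs $(V,D)$ are i.i.d., and their law is the *workload*. Jobs may run together if their needs sum to at most 1.

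With $k$ servers, needs are multiples of $1/k$. We write $k=\infty$ when needs may be arbitrary real numbers.

Fix $\kappa\ge1$. We assume that

$$\mathbb E[D-a\mid D>a,V]\le1\quad\text{for all }a\ge0,\qquad \mathbb E[D\mid V]\ge1/\kappa. \tag{1}$$

The first condition is of the kind used in [8]. For finite $k$, phase-type durations satisfy (1) for some $\kappa$, after rescaling time.

Let $G_p(a)=\mathbb E[(D-a)^p\mathbf 1_{D>a}\mid V]/p!$. Then $G_1\le G_0$ and $G_{p+1}(a)=\int_a^\infty G_p$, so $G_{p+1}\le G_p$ by induction. Hence

$$\mathbb E[(D-a)^p\mid D>a,V]\le p!\qquad(p=1,2,\dots). \tag{2}$$

For $r\ge2$, let $\mathcal W(k,r)$ be the set of $k$-server workloads that satisfy (1) and have $V>1/(r+1)$. At most $r$ such jobs fit at once. For finite $k$, the class $\mathcal W(k,k)$ places no restriction on needs.

### 3.2 Policies and load

A policy knows the workload and $\lambda$. It observes the needs of jobs that have arrived and all past events, and it may randomize. It does not observe a duration before the job completes. It is *nonpreemptive* if every started job runs until completion.

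Let $N(t)$ be the number of jobs present, starting from an empty system. We define mean response time through Little's law:

$$\mathbb E[T]=\limsup_{t\to\infty}\frac1{\lambda t}\int_0^t\mathbb E[N(u)]\,du.$$

A *configuration* is a vector $x\in[0,1]^r$ with sum at most 1. We call its coordinates *lanes* and their values *widths*. Let $\#_v(x)$ be the number of coordinates that are at least $v$.

The *optimal threshold* $\lambda^{\rm opt}$ is the largest $\lambda$ for which some random configuration $X$ satisfies

$$\mathbb E[\#_v(X)]\ge\lambda\,\mathbb E[D\mathbf 1_{V\ge v}]\qquad\text{for all }v\in(0,1]. \tag{3}$$

The maximum exists by compactness, since $\#_v$ is upper semicontinuous. For finite $k$ this is the usual threshold [14]. In general, a weak limit of the time-averaged configuration of any policy with finite $\mathbb E[T]$ satisfies (3), and Theorem 4.1 shows that every $\lambda<\lambda^{\rm opt}$ is achievable. By (1), $1\le\lambda^{\rm opt}\le\kappa r$.

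Throughout, $\lambda=(1-\epsilon)\lambda^{\rm opt}$ with $0<\epsilon\le1/2$. Let $T^*(\epsilon)$ be the infimum of $\mathbb E[T]$ over nonpreemptive policies.

### 3.3 Finite skip and the saturated system

An *$n$-skip policy* observes and serves only the $n$ oldest jobs. Its *saturated system* always holds $n$ jobs, with each completion bringing in a fresh one. Its throughput is $\liminf_{t\to\infty}\mathbb E[\text{completions by }t]/t$. For the models of [9], this is the policy's stability threshold.

We allow $n$-skip policies to use timers and unrestricted memory, whereas [9] uses a finite-state environment. The lower bounds therefore cover a larger class, and the policy in the upper bound uses a deterministic timer.

Let $n^*(\epsilon)$ be the least $n$ for which some nonpreemptive $n$-skip policy has throughput at least $(1-\epsilon)\lambda^{\rm opt}$.

### 3.4 Notation

We write

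$$g=\min(k,1/\epsilon),\qquad L=\log(2rg).$$

The letter $C$ denotes a positive constant that depends only on $\kappa$ and may change from line to line. A constant $C_r\ge1$ may also depend on $r$.

## 4 Results

Our first result applies to every workload.

**Theorem 4.1 (Upper bound).** *Let $r\ge2$, $k\le\infty$, and $\chi=\min(g,\,C_r\,g^{1-1/(r-1)})$. Every workload in $\mathcal W(k,r)$ satisfies*

$$\max\left(T^*(\epsilon),\ \frac{n^*(\epsilon)}{\lambda^{\rm opt}}\right)\le\frac{CL^3\chi}{\epsilon}.$$

For $r=2$ the bound is $1/\epsilon$ times a polylogarithmic factor. From $r=3$ on it has a polynomial factor, which cannot be removed.

**Theorem 4.2 (Lower bound).** *There is an absolute constant $C_0$ such that, if $r\ge3$, $k\le\infty$ and $g\ge r^{C_0r}$, some workload in $\mathcal W(k,r)$ satisfies*

$$\min\left(T^*(\epsilon),\ \frac{n^*(\epsilon)}{\lambda^{\rm opt}}\right)\ge\frac{g^{1-1/(r-1)}}{\epsilon}\,\exp\left(-C\sqrt{r\log r\log g}\right).$$

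*Its durations are $\mathrm{Exp}(1)$ and independent of the needs. It depends on $\epsilon$ only through $g$.*

**Corollary 4.3.** *The following hold as $g\to\infty$, both for $T^*$ and with $n^*/\lambda^{\rm opt}$ in its place.*

*(a) For fixed $r\ge3$,* $\ \sup_{\mathcal W(k,r)}T^*(\epsilon)=g^{1-1/(r-1)+o(1)}/\epsilon$.

*(b) For finite $k$ and unrestricted needs,*

$$\frac{g^{1-o(1)}}{\epsilon}\le\sup_{\mathcal W(k,k)}T^*(\epsilon)\le\frac{Cg\log^3k}{\epsilon}.$$

*Proof.* Part (a) is immediate. For (b), use Theorem 4.1 with $r=k$ and Theorem 4.2 with $r=\lceil(\log g)^{1/3}\rceil$. ∎

For finite $k$, the same workload gives the lower bound at every $\epsilon\le1/k$. So the worst-case heavy-traffic coefficient of $1/\epsilon$ is $k^{1+o(1)}$. With real-valued needs, the heavy-traffic exponent itself changes.

**Theorem 4.4 (One workload for all loads).** *For each $r\ge3$ there is a workload in $\mathcal W(\infty,r)$, with countably many needs and independent $\mathrm{Exp}(1)$ durations, such that as $\epsilon\to0$,*

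$$T^*(\epsilon)=\epsilon^{-2+\frac1{r-1}+o(1)},\qquad n^*(\epsilon)=\epsilon^{-2+\frac1{r-1}+o(1)}.$$

Inverting the second formula gives the fraction of throughput lost by the best nonpreemptive $n$-skip policy. Up to $o(1)$ in the exponents, the worst cases in $\mathcal W(\infty,r)$ are:

| Jobs that fit at once | Optimal mean response time | Throughput lost with window $n$ |
|---|---|---|
| 3 | $\epsilon^{-3/2}$ | $n^{-2/3}$ |
| 4 | $\epsilon^{-5/3}$ | $n^{-3/5}$ |
| $r$ | $\epsilon^{-2+1/(r-1)}$ | $n^{-(r-1)/(2r-3)}$ |

### 4.1 Example

The smallest case of our construction has $r=3$. For large $k$, take three well-separated needs near $k/3$ servers that sum to $k$. Perturb them by each of the following four vectors, measured in servers:

$$(0,0,0),\quad(50,25,-75),\quad(24,48,-72),\quad(74,73,-147).$$

Each vector sums to zero, so each of the four triples fills the system. No other choice of a first, a second and a third coordinate sums to zero. At very high load, the scheduler must therefore spend almost all its time on these four triples.

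Now consider moving from the first triple to the second. The scheduler can shrink the third job by 75 servers, but some of those servers then idle until both other jobs have completed. This waste is proportional to the distance between the triples.

## 5 SIPS Proofs

We first show that rare switching forces long queues, and that switching must be rare. We then construct the workloads.

### 5.1 From idle capacity to queue length

We treat the open and saturated systems together. In both, jobs enter one at a time, and the need of an entering job is independent of the past. Let $A(t)$ count the entries by time $t$.

In the open system, let $\bar N=\lambda\mathbb E[T]$, which we may assume is finite. In a saturated system with throughput at least $\lambda$, let $\bar N=n$. In either case there is a sequence of times $t\to\infty$ along which

$$\mathbb E[A(t)]\ge(\lambda-o(1))t,\qquad \mathbb E[N(t)]=o(t),\qquad \mathbb E\Big[\sum_{\text{entries }u\le t}N(u-)\Big]\le(\bar N+o(1))\,\mathbb E[A(t)]. \tag{4}$$

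For the open system, the last inequality holds because Poisson arrivals see time averages.

The *frequency* of a kind of event is the limsup, along this sequence, of the expected number of such events by time $t$ divided by $\mathbb E[A(t)]$.

**Lemma 5.1.** *Let $\Pi_1,\dots,\Pi_M$ be disjoint sets of needs, each of probability $q/M$, and let $K$ be a positive integer. Suppose that sets are marked and unmarked over time, based only on the past, so that:*

1. *at most $M/2$ sets are marked at once;*
2. *completions of jobs whose need is in an unmarked $\Pi_i$ have frequency at most $q/8$;*
3. *markings have frequency at most $q/(8K)$.*

*Then $\bar N\ge KM/4$.*

*Proof.* Let $N_i$ count the jobs present with need in $\Pi_i$. We use the bounded test function

$$\Phi=\sum_{i\text{ unmarked}}\min(N_i,K).$$

At most $N/K$ indices have $N_i\ge K$. So an entry raises $\Phi$ by 1 with conditional probability at least $q(1/2-N/(KM))$.

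Only two kinds of events lower $\Phi$. A completion of the kind in item 2 lowers it by at most 1, and a marking lowers it by at most $K$. Since $\Phi$ is bounded, (4) gives

$$q\left(\frac12-\frac{\bar N}{KM}\right)\le\frac q8+K\cdot\frac q{8K}.$$

This rearranges to the claim. ∎

A *perfect set* is a set of $r$ needs that sum to 1. For multisets of needs, define the distance

$$d(S,S')=\int_0^1|\#_v(S)-\#_v(S')|\,dv.$$

Replacing a need $x$ by $y$ moves a multiset by $|x-y|$. Adding or removing $y$ moves it by $y$.

**Definition 5.1.** Disjoint perfect sets $\Pi_1,\dots,\Pi_M$, with $M\ge2$, form an *$(M,q,\eta,\delta)$-SIPS family* of a workload if each has probability $q/M$ and they are:

- *Separated:* $d(\Pi_i,\Pi_j)\ge\delta$ for $i\ne j$.
- *Isolated:* any feasible multiset of the workload's needs that meets some $\Pi_i$, but is not equal to it, has total at most $1-\eta$.

**Lemma 5.2.** *Suppose that $V$ is a uniformly chosen member of a random perfect set, that all needs exceed $1/(r+1)$ and lie in some interval $[a,3a/2]$, and that durations are independent $\mathrm{Exp}(1)$. Then $\lambda^{\rm opt}=r$. If there is an $(M,q,\eta,\delta)$-SIPS family with $\delta\ge\eta$ and $\epsilon\le q\eta/128$, then*

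$$\min\left(T^*(\epsilon),\frac{n^*(\epsilon)}r\right)\ge\frac{qM\delta}{512\,r\epsilon}.$$

*Proof.* The random perfect set satisfies (3) with $\lambda=r$. Integrating (3) over $v$ gives $\lambda\,\mathbb E[V]\le1$, and $\mathbb E[V]=1/r$. So $\lambda^{\rm opt}=r$.

*Idle capacity is scarce.* Fix a nonpreemptive policy, and let $I(u)$ be the idle capacity at time $u$. Each running job completes at rate 1. Hence $\mathbb E\int_0^t(1-I)$ equals the expected total need of the completed jobs, which is at least $\mathbb E[A(t)]/r-\mathbb E[N(t)]$. By (4),

$$\mathbb E\int_0^tI(u)\,du\le(\epsilon+o(1))t. \tag{5}$$

Let $S_j$ and $I_j$ be the multiset of needs in service and the idle capacity just before the $j$th completion. Completions occur at rate at most $r$. Summing over completions by time $t$,

$$\mathbb E\sum_jI_j\le(r\epsilon+o(1))t\le(2\epsilon+o(1))\,\mathbb E[A(t)]. \tag{6}$$

*Movement uses idle capacity.* We claim that

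$$d(S_j,S_{j+1})\le3I_j+I_{j+1}. \tag{7}$$

Because there is no preemption, $S_{j+1}$ arises from $S_j$ by removing one need $x$ and adding some needs $y_1,\dots,y_p$. If $p\le1$, the distance is $|I_{j+1}-I_j|$. If $p\ge2$, feasibility gives $I_j\ge\sum_iy_i-x\ge a/2$. The distance is then at most

$$|x-y_1|+\sum_{i\ge2}y_i=\Big(\sum_iy_i-x\Big)+2(x-y_1)^+\le I_j+a\le3I_j.$$

*Marking.* Just before the $j$th completion, if $S_j$ is an unmarked $\Pi_i$, mark it and unmark the previously marked set.

By separation and (7), the number of markings is at most $1+(4/\delta)\sum_jI_j$. By (6), their frequency is at most $8\epsilon/\delta$.

By isolation, a completion from an unmarked set has $I_j\ge\eta$. These completions have frequency at most $2\epsilon/\eta\le q/8$.

Lemma 5.1 now applies with $K=\lfloor q\delta/(64\epsilon)\rfloor\ge q\delta/(128\epsilon)$. It gives $\bar N\ge qM\delta/(512\epsilon)$, and $\lambda\le r$. ∎

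### 5.2 Constructing the perfect sets

**Lemma 5.3 (Behrend [1]).** *For integers $r\ge3$ and $\nu\ge2$ there is a nonempty set $\mathcal X\subseteq\{0,\dots,\nu-1\}$ with*

$$|\mathcal X|\ge\nu\exp\left(-5\sqrt{\log\nu\log r}-3\log r\right)$$

*in which $x_1+\dots+x_r=rx$ holds only when $x_1=\dots=x_r=x$.*

The proof is recalled in Appendix A.

The vectors $(x,\dots,x,-(r-1)x)$ would give isolated sets, but they lie close together on a line. To spread them out, we use $r-1$ copies of $\mathcal X$ and make all of them affect the leading digit.

**Lemma 5.4.** *Let $B=4r\nu$ and $R=r^2\nu B^{r-2}$. There are maps $\phi_1,\dots,\phi_r:\mathcal X^{r-1}\to\mathbb Z\cap[-R,R]$ such that:*

*(a) $\sum_j\phi_j(z^j)=0$ if and only if $z^1=\dots=z^r$;*

*(b) if $z\ne z'$, then $|\phi_j(z)-\phi_j(z')|\ge B^{r-2}/2=R/(2r^2\nu)$ for some $j$.*

*Proof.* For $u\in\mathbb Z^{r-1}$, define the linear map

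$$\psi(u)=B^{r-2}\sum_{i=1}^{r-1}u_i+\sum_{i=1}^{r-2}B^{i-1}u_i.$$

Suppose $\|u\|_\infty\le r\nu=B/4$. Then the second sum is at most $B^{r-2}/2$ in absolute value, so $|\psi(u)|\le R$. Also $\psi(u)=0$ implies $u=0$, by repeated reduction modulo $B$.

With $e_j$ the $j$th unit vector, set

$$\phi_j(z)=\psi(z+z_je_j)\quad(j<r),\qquad \phi_r(z)=\psi(-rz).$$

For (a), we have $\sum_j\phi_j(z^j)=\psi(u)$, where

$$u_i=z_i^1+\dots+z_i^{r-1}+z_i^i-rz_i^r.$$

Here $\|u\|_\infty\le r\nu$, so the sum vanishes exactly when $u=0$. By Lemma 5.3, this holds exactly when $z_i^1=\dots=z_i^r$ for every $i$.

For (b), let $w=z-z'$. For $j<r$, the leading term of $\phi_j(z)-\phi_j(z')$ is $B^{r-2}(w_j+\sum_iw_i)$. If all these terms vanished, summing them would give $\sum_iw_i=0$, and then $w=0$. So one of them is at least $B^{r-2}$ in absolute value. The remaining sum contributes at most $B^{r-2}/2$. ∎

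By (a), each $\phi_j$ is injective.

Next we force any nearly full combination to contain one job for each index $j$. Define

$$\gamma=\frac1{5(r+1)^r},\qquad o_j=(r+1)^{j-1}\ \ (j<r),\qquad o_r=-\sum_{j<r}o_j,\qquad \beta_j=\frac1r+\gamma o_j.$$

A need has *color $j$* if it is within $\gamma/(2r)$ of $\beta_j$. Colored needs are within $1/(5r^2)$ of $1/r$, so they meet the size conditions of Lemma 5.2.

Call a multiset *rainbow* if it consists of exactly one need of each color. The colors occupy disjoint intervals, so the distance between two rainbow sets is the sum of their differences in each color.

**Lemma 5.5.** *A feasible multiset of colored needs that is not rainbow has total at most $1-\gamma/2$.*

*Proof.* With fewer than $r$ needs, the total is at most $1-4/(5r)$. Otherwise there are exactly $r$ needs, with color counts $a_1,\dots,a_r$ that are not all equal. Then

$$\sum_ja_j\beta_j-1=\gamma\sum_{j<r}(a_j-a_r)(r+1)^{j-1}.$$

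Since $|a_j-a_r|\le r$, this is a nonzero multiple of $\gamma$. The actual total differs from $\sum_ja_j\beta_j$ by at most $\gamma/2$. So it differs from 1 by at least $\gamma/2$, and feasibility determines the sign. ∎

### 5.3 Proof of Theorem 4.2

Let $G=8rR/\gamma$. This is $\nu^{r-1}$ times a factor, depending only on $r$, that lies between 1 and $r^{Cr}$. Choose the largest $\nu$ with $128G\le g$. Then

$$r^{-C}g^{1/(r-1)}\le\nu\le g^{1/(r-1)}.$$

If $C_0$ is large enough, then $\nu\ge r^{40}$, which gives $|\mathcal X|\ge2$.

For finite $k$, round each $\beta_j$ up or down to a multiple $\beta_j'$ of $1/k$, keeping the sum equal to 1. Since $k\ge G$, we can choose a multiple $\eta$ of $1/k$ in $[1/G,2/G]$. For $k=\infty$, take $\beta'_j=\beta_j$ and $\eta=1/G$.

For $z\in\mathcal X^{r-1}$, let

$$\Pi_z=\{\beta_j'+\eta\,\phi_j(z):1\le j\le r\}.$$

Its $j$th member has color $j$, because $1/k+\eta R\le\gamma/(2r)$. By Lemma 5.4(a), these are disjoint perfect sets. Let $V$ be uniform on their union.

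The total of any other rainbow set differs from 1 by a nonzero multiple of $\eta$. Together with Lemma 5.5 and $\eta\le\gamma/2$, this proves isolation. Lemma 5.4(b) gives separation with

$$\delta=\frac{\eta R}{2r^2\nu}\ge\max\left(\eta,\ \frac{\gamma}{16r^3\nu}\right).$$

Finally, $\epsilon\le1/g\le\eta/128$. So Lemma 5.2 applies with $q=1$ and $M=|\mathcal X|^{r-1}$, and

$$\frac{M\delta}{512r}\ge\nu^{r-2}\exp\left(-5r\sqrt{\log\nu\log r}-Cr\log r\right)\ge g^{1-\frac1{r-1}}\exp\left(-C\sqrt{r\log r\log g}\right).$$

The last step uses the bounds on $\nu$ and $r\log r\le\log g$. ∎

### 5.4 Proof of Theorem 4.4

The upper bounds follow from Theorem 4.1. For the lower bounds, we superpose SIPS families of all scales.

At level $i\ge1$, apply Lemma 5.4 with $\nu_i=2^{i^2}$, obtaining $R_i$ and maps $\phi^i_j$. Set

$$t_i=\frac{\gamma}{r(4r)^i},\qquad \eta_i=\frac{t_i}{4rR_i},\qquad (\sigma_1,\dots,\sigma_r)=(1,\dots,1,1-r).$$

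The perfect sets of level $i$ are $\{\beta_j+t_i\sigma_j+\eta_i\phi_j^i(z):1\le j\le r\}$. The $j$th member is within $rt_i\le\gamma/(4r)$ of $\beta_j$, so it has color $j$. A job picks level $i$ with probability $2^{-i}$, and then picks a need of that level uniformly.

Consider a rainbow set that mixes levels, and let $i$ be its lowest level. Its total minus 1 has three parts:

- The terms $t_i\sigma_j$ from level $i$ sum to a nonzero multiple of $t_i$, because no proper nonempty subset of the $\sigma_j$ sums to zero.
- The corresponding terms from higher levels sum to at most $(r-1)t_{i+1}\le t_i/4$ in absolute value.
- The $\phi$ terms sum to at most $t_i/4$ in absolute value.

So the total differs from 1 by at least $t_i/2$. This exceeds $\eta_{i'}$ for every level $i'$ in the set. In particular, different levels share no need.

As in Section 5.3, level $i$ is therefore an $(M_i,2^{-i},\eta_i,\delta_i)$-SIPS family for all large $i$, with $\delta_i=t_i/(8r^3\nu_i)\ge\eta_i$. As $i\to\infty$,

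$$M_i=\nu_i^{r-1+o(1)},\qquad 2^{-i}\eta_i=\nu_i^{-(r-1)+o(1)},\qquad 2^{-i}\delta_i=\nu_i^{-1+o(1)},\qquad \nu_{i+1}=\nu_i^{1+o(1)}.$$

Given $\epsilon$, take the largest $i$ with $\epsilon\le2^{-i}\eta_i/128$. Then $\nu_i=\epsilon^{-1/(r-1)+o(1)}$. Lemma 5.2 gives the lower bound $\nu_i^{r-2+o(1)}/\epsilon$, as required. ∎

## 6 LANE Proofs

LANE repeats a fixed timetable of lane widths and admits one batch of jobs per repetition. We build the timetable, define the policy, and then bound the work it leaves over. Throughout this section, $\theta=\epsilon/8$.

### 6.1 The timetable

**Lemma 6.1.** *There are thresholds $0=w_0<w_1<\dots<w_m=1$ with $m\le CgL$, and at most $m+1$ configurations $x^i$ with probabilities $\alpha_i$, such that for every $j$,*

$$\lambda^{\rm opt}\,\mathbb E[D\mathbf 1_{V>w_{j-1}}]\le(1+\theta)\sum_i\alpha_i\,\#_{w_j}(x^i)+\theta.$$

*Each $x^i$ can be taken to sum to exactly 1.*

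*Proof.* Let $f(v)=\lambda^{\rm opt}\mathbb E[D\mathbf 1_{V\ge v}]$. This function is nonincreasing, left-continuous and at most $r$. We choose thresholds such that

$$f(w_{j-1}+)\le(1+\theta)f(w_j)+\theta.$$

If $k\le1/\epsilon$, take $w_j=j/k$. Otherwise, let the intervals $(w_{j-1},w_j]$ be the level sets of $\lfloor\log_{1+\theta}(1+f)\rfloor$. There are at most $C\log(1+r)/\epsilon$ of them.

Let $X$ satisfy (3) at $\lambda^{\rm opt}$. The vector $(\#_{w_j}(X))_{j\le m}$ takes finitely many values. By Carathéodory's theorem, its mean is a convex combination of at most $m+1$ of them. Choose a configuration for each, and widen its first lane until the sum is 1. ∎

A job has *type $j$* if its need lies in $(w_{j-1},w_j]$. We treat it as having need $w_j$. Let

$$h=4\log(4r(m+2))\le CL.$$

A *timetable* of length $\tau$ divides $[0,\tau)$ into *phases* and assigns a configuration to each. Write $y(u)$ for the configuration at time $u$, with $y(u)=0$ for $u\ge\tau$. The *capacity* for type $j$ is

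$$\mathrm{cap}_j=\sum_{l=1}^r\sum_J(|J|-2h)^+,$$

where $J$ ranges over the maximal intervals on which $y_l\ge w_j$. A change of width thus costs capacity only at the thresholds it crosses.

To limit crossings, we use a theorem of Chazelle and Welzl [3]: *any $p$ points in $\mathbb R^d$ can be ordered so that, for every halfspace, at most $C_d\,p^{1-1/d}$ consecutive pairs have exactly one point in the halfspace.* For $d=1$, this is just sorting.

**Lemma 6.2.** *There is a number $\tau_0\le CL^2\chi/\epsilon$ such that $b=\lambda^{\rm opt}\tau_0$ is an integer, $b\ge m$, and $s=\theta\tau_0\ge1$. There is also a timetable with at most $m+2$ phases such that*

$$\tau_0\le\tau\le(1+4\theta)\tau_0-1,\qquad \mathrm{cap}_j\ge b\,\mathbb E[D\mathbf 1_{V>w_{j-1}}]+s\quad\text{for all }j. \tag{8}$$

*Proof.* Give $x^i$ a phase of length $(1+\theta)\alpha_i\tau_0$. Add a final phase $(1,0,\dots,0)$ of length $2\theta\tau_0$. By Lemma 6.1, the capacity bound would hold if no interval lost $2h$. There are two ways to pay for these losses.

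The first is to lengthen every phase by $2h$.

The second uses the fact that the $x^i$ lie in an affine space of dimension $r-1$, in which each set $\{x:x_l\ge w_j\}$ is a halfspace. Order them by the Chazelle–Welzl theorem. For every $j$, there are then at most $C_rm^{1-1/(r-1)}$ maximal intervals over all lanes. Lengthen the final phase by $2h$ times this bound. Its lane has width 1, so it counts for every $j$.

The cheaper method adds $2h\chi'$ to the length, where $\chi'=\min(m+2,C_rm^{1-1/(r-1)})\le CL\chi$. So $\tau=(1+3\theta)\tau_0+2h\chi'$. Take the least $\tau_0\ge\max(m,(2h\chi'+1)/\theta)$ that makes $b$ an integer. Since $g\le1/\epsilon$ and $\lambda^{\rm opt}\ge1$, all the claims follow. ∎

### 6.2 The policy

**Definition 6.1 (LANE).** Divide the jobs, in arrival order, into batches of $b$. Cycle $c$ begins when cycle $c-1$ has ended and all of batch $c$ has arrived. At that moment batch $c$ is *admitted*. During a cycle, a clock runs at unit speed from 0 to $\tau$, except for pauses.

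- *Starts.* A free lane $l$ at clock time $u$ starts a waiting admitted job of the highest available type $j$ with $w_j\le\min_{[u,u+h]}y_l$, if there is one.
- *Pauses.* The *checkpoints* are the times in $(0,\tau]$ of the form $u_0$ or $u_0+h$, where $u_0$ is an endpoint of a phase. At a checkpoint $u$, the clock stops until all jobs started at clock times at most $u-h$ have completed. No job starts during a pause.

Admitted jobs that are unfinished when a cycle ends are *left over*. They remain admitted in the next cycle.

**Lemma 6.3.** *LANE has the following properties.*

*(a) The running jobs always fit, and none is running when a cycle ends.*

*(b) If a type-$j$ job is left over, the cycle served at least $\mathrm{cap}_j$ total duration of jobs of types at least $j$.*

*(c) Given the past at the start of cycle $c$, its total pause time $F_c$ has second moment at most 1.*

*Proof.* (a) Consider a phase that begins at $u_0$. After the checkpoint $u_0$, each job running during this phase was started at a clock time $u>u_0-h$. So $[u,u+h]$ meets the phase, and the job fits its lane's width in this phase. Pauses only remove jobs. No job starts at or after clock time $\tau-h$, so the checkpoint $\tau$ clears all lanes.

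(b) By (a), the leftover job waited throughout the cycle. Let $[u_0,u_1)$ be a maximal interval on which $y_l\ge w_j$. While the clock runs through $[u_0,u_1-h)$, lane $l$ is never idle and starts only types at least $j$. Jobs started before $u_0$ are gone after the checkpoint $u_0+h$. So the lane serves types at least $j$ throughout $(u_0+h,u_1-h)$.

(c) The pause at checkpoint $u$ waits only for jobs that were running when the clock left $u-h$. There are at most $r$ of these, and at least $h$ time has passed since then.

Let $Y$ be the remaining duration of one such job at that earlier moment. By (2), $\mathbb E[e^{Y/2}]\le2$, and hence $\mathbb E[((Y-h)^+)^2]\le2\,\mathbb P(Y>h)\le4e^{-h/2}$. There are at most $2(m+2)$ checkpoints, so

$$\|F_c\|_2\le4(m+2)\sqrt r\,e^{-h/4}\le1.\qquad∎$$

### 6.3 Leftover work

Let $Z_j(c)$ be the total remaining duration of the jobs of types at least $j$ left over from cycle $c$. Let $\tilde A_j(c)$ be the total duration of the jobs of types at least $j$ in batch $c$, minus its mean. Set $\tilde A_{m+1}=0$.

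If $Z_j(c)>0$, let $i\ge j$ be the smallest type with a leftover job. Lemma 6.3(b) and (8) give

$$Z_j(c)=Z_i(c)\le Z_i(c-1)+\tilde A_i(c)-s. \tag{9}$$

Iterate backward from $j=1$ until the leftover work is zero. We obtain some $p\ge0$ and $i_1\le\dots\le i_p$ with

$$Z_1(c)\le\sum_{t=1}^p\tilde A_{i_t}(c+1-t)-sp. \tag{10}$$

Extend the i.i.d. batches to all integer indices, and define

$$\Gamma_c(P)=\max_{1\le i_1\le\dots\le i_P\le m+1}\Big|\sum_{t=1}^P\tilde A_{i_t}(c+1-t)\Big|.$$

This is nondecreasing in $P$. Because the indices are monotone, the number of types affects it only logarithmically.

**Lemma 6.4.** *There is a constant $C_1$ such that $\|\Gamma_c(P)\|_4\le C_1\sqrt{bPL^3}$ whenever $P$ is a power of two.*

The proof is deferred to Appendix B.

Let $P_0$ be the least power of two with $C_1\sqrt{bP_0L^3}\le sP_0/4$, and let $Q=sP_0$. Since $b/s=8\lambda^{\rm opt}/\epsilon$,

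$$Q\le s+\frac{C\lambda^{\rm opt}L^3}\epsilon,\qquad \|\Gamma_c(2^iP_0)\|_4\le2^{i/2}\,\frac Q4\quad(i\ge0). \tag{11}$$

Split the values of $p$ in (10) into dyadic ranges, and use $(x-y)^+\le x^4/y^3$. This gives

$$\mathbb E[Z_1(c)]\le\mathbb E[\Gamma_c(P_0)]+\sum_{i\ge0}\mathbb E\big[(\Gamma_c(2^{i+1}P_0)-2^iQ)^+\big]\le CQ. \tag{12}$$

Leftover jobs have not started, so each has conditional mean duration at least $1/\kappa$. The expected number of leftover jobs is therefore also at most $CQ$.

### 6.4 Proof of Theorem 4.1

**Mean response time.** We split a job's response time into three parts.

First, the job waits for its batch to fill. This takes expected time at most $b/\lambda\le2\tau_0$.

Second, the full batch $c$ waits a time $W_c$ for admission. Let $a_{c+1}$ be the time between the last arrivals of batches $c$ and $c+1$. It is independent of $W_c$ and $F_c$, and

$$W_{c+1}=(W_c+\xi_c)^+,\qquad \xi_c=\tau+F_c-a_{c+1}.$$

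The mean of $a_{c+1}$ is $\tau_0/(1-\epsilon)$ and its variance is at most $4\tau_0$. By (8) and Lemma 6.3(c),

$$\mathbb E[\xi_c\mid W_c]\le-4s,\qquad \mathbb E[\xi_c^2]\le C(s^2+\tau_0).$$

Take expectations in $W_{c+1}^2\le(W_c+\xi_c)^2$ and sum over $c$. The average of $\mathbb E[W_c]$ is at most $C(s+\tau_0/s)\le C\tau_0$.

Third, the job spends time as an admitted job. Between the starts of cycles $c$ and $c+1$, the admitted jobs are among batch $c$ and the leftovers of cycle $c-1$. This period lasts at most $\tau+F_c+a_{c+1}$, whose mean given those leftovers is at most $4\tau_0$. The expected time per job is therefore at most $4\tau_0(b+CQ)/b$.

Altogether, the average expected response time of the jobs is at most

$$C\left(\tau_0+Q/\lambda^{\rm opt}\right)\le CL^3\chi/\epsilon. \tag{13}$$

To match our definition of $\mathbb E[T]$, let $J=\lceil2\lambda t\rceil$. Then $\int_0^tN$ is at most the sum of the first $J$ response times plus $t(A(t)-J)^+$. The last term has vanishing mean, so (13) bounds $\mathbb E[T]$ up to a factor of 2.

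**Window size.** In the saturated system, run LANE in *epochs*. An epoch begins with no admitted jobs. It runs $P_0$ cycles, but stops early if some cycle leaves more than $\kappa Q$ jobs over. It then serves the leftover jobs one at a time.

The admitted jobs are always the oldest ones, and there are at most $n=b+\lfloor\kappa Q\rfloor$ of them. So this is a nonpreemptive $n$-skip policy with $n\le C\lambda^{\rm opt}L^3\chi/\epsilon$. Its epochs are i.i.d.

Consider $P_0$ cycles run without early stopping. For $c\le P_0$, the sum in (10) is a difference of two sums allowed in $\Gamma_{P_0}(P_0)$. To see this, pad it with index 1 on the later batches and index $m+1$ on the earlier ones, and then subtract the contribution of the later batches. By (11),

$$\mathbb E\Big[\max_{c\le P_0}Z_1(c)\Big]\le Q/2.$$

The final one-at-a-time service therefore takes expected time at most $Q/2$. At an early stop, the conditional mean of the leftover work exceeds $Q$, so an early stop has probability at most $1/2$.

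Thus the expected number $\bar P$ of cycles in an epoch is at least $P_0/2$. An epoch completes $b\bar P$ jobs in expectation, and its expected length is at most

$$(\tau+1)\bar P+Q/2\le(\tau+1+s)\bar P\le(1+5\theta)\tau_0\bar P.$$

By renewal-reward, the throughput is at least $\lambda^{\rm opt}/(1+5\theta)\ge(1-\epsilon)\lambda^{\rm opt}$. ∎

## 7 Extensions: Preemption and known durations

Our lower bounds deny the scheduler both preemption and knowledge of durations. On our workloads, preemption removes the polynomial factor. Knowledge of durations does not remove it in general.

### 7.1 Preemption

**Proposition 7.1.** *On each workload of Theorems 4.2 and 4.4, some preemptive policy has $\mathbb E[T]\le CL^3/\epsilon$.*

*Proof.* Use LANE with $h=0$ and no pauses, so that $\tau_0\le CL/\epsilon$. At each event, refill the lanes one by one. Each lane takes an unassigned admitted job of the highest type that fits.

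Lemma 6.3(b) now holds whenever at least $r$ jobs of type $j$ are left over. If fewer are left over, let $R_j(c)$ be their total remaining duration. Otherwise, and for $c\le0$, let $R_j(c)=0$.

In (9), let $i\ge j$ be the smallest type with at least $r$ leftover jobs, and add $R_{j'}(c)$ for each skipped type $j\le j'<i$. If there is no such $i$, all types from $j$ on are skipped and the iteration ends. Each type is skipped at most once, so (10) gains at most

$$\Theta(p)=\sum_{j=1}^m\max_{0\le t\le p}R_j(c-t).$$

Each $R_j(c)$ is stochastically at most a sum of $r$ unit exponentials. Hence $\|\Theta(P)\|_4\le Crm\log(2P)$.

Double $P_0$, if necessary, until $Q\ge rm\log(2rm)$. Since $P_0\le Q$, we then have $\|\Theta(2^iP_0)\|_4\le C(1+i)Q$, and the bound $CQ$ in (12) still holds. By memorylessness, it also bounds the expected number of leftover jobs.

These workloads have $\lambda^{\rm opt}=r$, so $Q/\lambda^{\rm opt}\le CL^3/\epsilon$. The left side of (13) gives the claim. ∎

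With Corollary 4.3(b), this shows that forbidding preemption can multiply the optimal heavy-traffic mean response time on $k$ servers by $k^{1-o(1)}$.

### 7.2 Known durations

If a job's need determines its duration, the scheduler knows each duration on arrival.

**Theorem 7.2.** *Fix $r\ge3$. For each small $\epsilon$ there is a workload with real needs above $1/(r+1)$, and with durations in $[1/2,1]$ determined by the needs, such that*

$$T^*(\epsilon)\ge\epsilon^{-\frac32+\frac1{2(r-1)}+o(1)}.$$

We do not claim that this exponent is sharp.

*Proof.* In this proof, constants may depend on $r$. We choose small constants in the order $c_3,c_2,c_1,c_0$.

Take the needs of Section 5.3 with $k=\infty$ and with $c_0/\epsilon$ in place of $g$. Then $\epsilon\le c_0\eta$, $M=\epsilon^{-1+o(1)}$, and $\delta=\epsilon^{1/(r-1)+o(1)}\le1$.

Give color $j$ the duration $d_j\in[1/2,1]$ equal to a power of two times the square root of the $j$th prime. For $i\ne j$ and integers $(a,a')\ne(0,0)$, the number $a^2d_i^2-a'^2d_j^2$ is a nonzero rational with bounded denominator. So

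$$|ad_i-a'd_j|\ge\frac1{C_r(|a|+|a'|)}. \tag{14}$$

Choose a job's perfect set uniformly, and its color $j$ with probability proportional to $1/d_j$. As in Lemma 5.2, $\lambda^{\rm opt}=\sum_j1/d_j=1/\mathbb E[VD]$. Balancing the total of need times duration shows that (5) holds.

Divide time into blocks of length $H=c_1\sqrt{\delta/\epsilon}$. Call a block *quiet* if $\int I\le c_2\delta/H$ over the block extended by 1 on each side. By (5), the expected fraction of blocks that are not quiet is at most $2c_1^2/c_2+o(1)$.

*Claim: at most $3r^2$ perfect sets are in service during a quiet block.*

By Lemma 5.5, the set in service is rainbow throughout the extended block, except for a total time of at most $\zeta=2c_2/(\gamma H)$.

If consecutive starts of color $j$ in the block are $d_j+e$ apart, there is a gap or an overlap of length $|e|$, during which the set is not rainbow. These intervals are disjoint because $\zeta$ is small. So two starts of color $j$ that are $a$ places apart differ in time by $ad_j$, with error at most $\zeta$. Also $|a|\le3H$.

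For two colors $i\ne j$, at most one pair of their starts in the block can lie within $c_3/H$ of each other. Two such pairs would give $|ad_i-a'd_j|\le2c_3/H+2\zeta$, contradicting (14).

Call a start *crowded* if it lies within $c_3/H$ of another start or of an end of the block. We have shown that at most $r(r-1)+2r$ starts are crowded.

Let $S(u)$ consist of the need of the most recently started job of each color. Whenever the set in service is rainbow, it equals $S(u)$. At an uncrowded start $u$, one member of $S$ changes. On each side of $u$, $S$ is constant for time $c_3/H$, and it is in service for at least half of that time. So $S$ moves by the difference of the two idle capacities, which is at most

$$\frac{2H}{c_3}\int_{u-c_3/H}^{u+c_3/H}I.$$

These intervals cover each time at most twice. The uncrowded starts therefore move $S$ by at most $4c_2\delta/c_3<\delta$ in total. Between crowded starts, $S$ can visit only one perfect set. This proves the claim.

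In each block, mark the first $3r^2$ perfect sets that come into service, and unmark them when the block ends. A job that completes from an unmarked set is of one of three kinds:

- It completes in a block that is not quiet. There are at most $r(2H+1)$ such jobs per block.
- It started in an earlier block. There are at most $r$ such jobs per block.
- It ran with $I\ge\eta$ throughout. There are at most $(2r/\eta)\int I$ such jobs in all.

Since $\lambda\ge1$, their frequency is at most $C_r(c_1^2/c_2+1/H+c_0)\le1/8$. Markings have frequency at most $3r^2/H$. Lemma 5.1 applies with $q=1$ and $K=\lfloor H/(24r^2)\rfloor$. It gives $\mathbb E[T]\ge HM/C_r$, which is the stated bound. ∎

## 8 Conclusion

For Poisson arrivals and unobserved durations satisfying (1), we have determined the worst-case cost of approaching optimal MSJ throughput without preemption. With real-valued needs and at most $r\ge3$ jobs in service, mean response time and the necessary skip window both have exponent $2-1/(r-1)$ in $1/(1-\rho)$. With $k$ servers and unrestricted needs, the worst-case heavy-traffic coefficient is $k^{1+o(1)}$.

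Two questions remain open. One is the exact exponent when durations are known, where we have only a lower bound. The other is which workloads escape the worst case, and in particular whether those with smooth need densities do.

## Appendix A: Proof of Lemma 5.3

Let $d=\lceil\sqrt{\log\nu/\log r}\,\rceil$ and $a=\lfloor\nu^{1/d}/r\rfloor$. If $a=0$, the claimed lower bound is below 1, and $\mathcal X=\{0\}$ works.

Otherwise, consider the $a^d$ integers with $d$ digits in base $ra$, all less than $a$. They are smaller than $\nu$. Their digit vectors have at most $da^2$ possible squared norms. Let $\mathcal X$ be a largest class with a common norm. Then

$$|\mathcal X|\ge\frac{a^d}{da^2}\ge\frac{\nu}{(2r)^d\,d\,\nu^{2/d}}\ge\nu\,r^{-3d}\,\nu^{-2/d},$$

which gives the stated bound.

Adding $r$ members of $\mathcal X$ causes no carries. So if $x_1+\dots+x_r=rx$, the digit vector of $x$ is the average of $r$ vectors on the same sphere. By strict convexity, they are all equal. ∎

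## Appendix B: Proof of Lemma 6.4

Let cell $(t,j)$ hold the type-$j$ jobs of batch $c+1-t$. For a set $U$ of cells, let $Y(U)$ be the total duration in $U$ minus its mean, and let $\mu(U)$ be the expected number of jobs in $U$.

Jobs are independent. For $|\vartheta|\le1/2$, (2) gives

$$\log\mathbb E[e^{\vartheta Y(U)}]\le\sum_{\text{jobs}}\mathbb E\big[(e^{\vartheta D}-1-\vartheta D)\mathbf 1_{\text{job in }U}\big]\le2\vartheta^2\mu(U).$$

Consider at most $e^u$ sets, where $u\ge\log2$, each with $\mu(U)\le\mu$. A Chernoff bound and a union bound give

$$\big\|\max_U|Y(U)|\big\|_4\le C(\sqrt{\mu u}+u). \tag{15}$$

Each sum in $\Gamma_c(P)$ equals $Y(U)$ for a staircase $U=\{(t,j):1\le t\le p_j\}$, where $0\le p_1\le\dots\le p_m\le P$. For $0\le a\le\log_2P$, form $U_a$ by rounding each $p_j$ down to a multiple of $P2^{-a}$. Let $U_{-1}=\emptyset$. Then

$$Y(U)=\sum_aY(U_a\setminus U_{a-1}).$$

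The set $U_a\setminus U_{a-1}$ has at most $P2^{-a}$ cells of each type, so it holds at most $bP2^{-a}$ jobs in expectation. It is determined by $U_a$, for which there are $e^{u_a}=\binom{m+2^a}m$ possibilities. We have

$$u_a\le2^a\log(m+1),\qquad u_a\le2\sqrt{m2^a}.$$

The second bound follows from $\binom{m+p}m\le(1+p/m)^m(1+m/p)^p$ and $\log(1+x)\le\sqrt x$.

Using the first bound when $2^a\le m$ and the second otherwise,

$$\sum_a\sqrt{2^{-a}u_a}\le C\log^{3/2}(2m).$$

The second bound also gives $\sum_au_a\le C\sqrt{mP}\le C\sqrt{bP}$, because $b\ge m$. Summing (15) over $a$ and using $\log(2m)\le CL$ completes the proof. ∎
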